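# Models Believe Their Training Loss: Over-confidence Equals the Generalization Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers trained with cross-entropy tend to be over-confident, even with far more samples than parameters. The existing explanations concern models that are linear in their parameters, and rest on formulas for the trained classifier that are unavailable for neural networks.

We prove a general law: to leading order, *over-confidence equals the generalization gap*, minus an explicit term due to regularization. Here over-confidence is the test loss minus the entropy of the predictions. The law holds at finite sample size, for any input distribution, any number of classes, and any well-specified under-parametrized model class closed under rescaling, provided the minimizer does not memorize individual examples. This last hypothesis is sharp up to logarithmic factors. We verify it for deep ReLU networks of fixed width, under a scale-invariant constraint, with log-concave inputs in dimension $\sqrt n\ll D\ll n$. These networks are therefore over-confident by at least order $D/n$. We also prove a counterpart for noisy gradient methods that does not require convergence to a minimizer.

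## 1 Introduction

A classifier is over-confident when its probabilities are more extreme than its test performance warrants. This is routine for neural networks trained with cross-entropy (Guo et al., 2017). For a network that interpolates its data the cause is plain, since the training loss keeps falling as the logits grow. Bai, Mei, Wang and Xiong (2021) showed that the effect survives far from interpolation: well-specified binary logistic regression with Gaussian inputs is over-confident by order $d/n$ when $d/n$ is a small constant. They left open the case of nonlinear models and the roles of training and regularization.

Their proof expands the equations of Sur and Candès (2019), which describe the logistic estimator exactly. A general non-convex model has no such description.

This paper gives an explanation that does not depend on the form of the model. The entropy of a prediction is the loss that the classifier *expects* to incur. We show that, on fresh inputs, a trained classifier expects to incur its *training* loss:

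$$
\underbrace{\text{test loss}-\text{entropy on test inputs}}_{\text{over-confidence}}\;\approx\;\underbrace{\text{test loss}-\text{training loss}}_{\text{generalization gap}} .
$$

The paper establishes the following.

- **The law for general models.** We prove this identity, with a non-asymptotic remainder and a correction for regularization, without assuming convexity, smoothness or identifiability (Section 3).
- **Other calibration measures.** The same method covers confidence minus accuracy. With two classes, it bounds the train–test difference in smooth calibration error by a quarter of the generalization gap (Section 3).
- **Deep networks.** We verify every hypothesis for a family of deep ReLU networks and show that their over-confidence is strictly positive. We also treat arbitrary architectures on low-dimensional data, and noisy gradient training (Section 4).
- **A matching obstruction.** A well-specified model that memorizes order $d$ examples can be under-confident while having a positive gap (Section 5).

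### 1.1 Related work

**Calibration of linear models.** Copas (1983) and van Houwelingen and le Cessie (1990) derived shrinkage factors for fitted regression models from classical expansions. Efron (1986) studied the optimism of the training loss when the test inputs equal the training inputs. In that fixed-design setting our identity is immediate, and all our work concerns fresh inputs. After Bai et al. (2021), Clarté et al. (2023a,b) computed the limiting calibration of regularized linear and random-feature classifiers. Li and Sur (2025) found optimal recalibrations under Gaussian design, and Chen and Mazumdar (2026) bounded the error in the norm of the Gaussian logistic estimator at finite sample size. We know of no earlier proof of over-confidence for under-parametrized deep networks with all layers trained.

**Calibration and generalization.** The closest work is that of Carrell et al. (2022). They observed experimentally that the train–test difference in expected calibration error is at most the train–test difference in classification error, and asked for a theory. Corollary 3 proves two variants of their observation, though not its literal form. Liu et al. (2019), Kulynych et al. (2022), Błasiok et al. (2023), and Futami and Fujisawa (2024) control the size of calibration errors through excess risk, stability, local optimality, and mutual information. Those bounds give neither the sign nor the leading constant.

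**Proof techniques.** We borrow the device of smoothing a minimum into a free energy and perturbing the objective from the universality literature (e.g. Montanari and Saeed, 2022). Removing one sample from a Gibbs measure is the cavity method (Talagrand, 2011). The analysis of gradient methods refines the information bounds of Pensia et al. (2018) and Bu et al. (2020). Harutyunyan et al. (2020) studied the information that training retains about labels, whereas we need the information it retains about inputs.

## 2 Preliminaries

We observe i.i.d. examples $Z_i=(X_i,Y_i)$, $i\le n$, with labels in $\{1,\dots,K\}$. We write $P$ for population averages and $P_n$ for training averages. A classifier is a logit function $f:\mathcal X\to\mathbb R^K$, normalized by $f_K=0$, with prediction $p_f=\mathrm{softmax}(f)$. The true conditional law is $p_\star=p_{f_\star}$. For logit vectors $|v|=\max_y|v_y|$, while $\|\cdot\|$ is the Euclidean norm.

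Let $\ell(v,y)=-\log\mathrm{softmax}(v)_y$, and define

$$
L(f)=P\,\ell(f(X),Y),\qquad \widehat L(f)=P_n\,\ell(f(X),Y),\qquad \mathrm{Gap}(f)=L(f)-\widehat L(f).
$$

The Shannon entropy is $H$, and the Hellinger distance is $h(p,q)=\|\sqrt p-\sqrt q\|$. Constants $c,C>0$ depend only on $K$ unless stated otherwise. We assume the usual measurability of suprema.

### 2.1 Calibration

Define the **over-confidence** of $f$ by

$$
\mathrm{OC}(f)=L(f)-P\,H(p_f)=\frac{d}{dt}L(tf)\Big|_{t=1}. \tag{1}
$$

Both expressions equal $P\langle f,p_f-e_Y\rangle$. Its training version $\widehat{\mathrm{OC}}$ uses $P_n$ in place of $P$. The discrepancy between loss and entropy is also used to measure calibration in language modeling (Braverman et al., 2020). Since $L(tf)$ is convex in $t$, we have $\mathrm{OC}(f)>0$ exactly when some temperature above one improves the test loss.

With two classes, code the labels as $1$ and $0$ and identify $p_f$ with the probability of label $1$. The calibration error at level $p$ is $\Delta^{\sf cal}_p=p-\mathbb P(Y=1\mid p_f(X)=p)$. Then $\mathrm{OC}(f)$ is the average of $\log\frac p{1-p}\cdot\Delta_p^{\sf cal}$ over $p=p_f(X)$. For other weights $\eta$, put

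$$
\mathrm{Cal}_\eta(f)=P[\eta(p_f)(p_f-Y)],
$$

with training version $\widehat{\mathrm{Cal}}_\eta$. The supremum over 1-Lipschitz $\eta:[0,1]\to[-1,1]$ is the *smooth calibration error* (Kakade and Foster, 2008).

Averaging over levels cannot be avoided for general inputs. For example, take one-hot features and $p_\star\equiv0.9$. Logistic regression is then under-confident on every category whose empirical frequency lies in $(0.5,0.9)$.

### 2.2 Model and training

Let $\mathcal F$ be a class of logit functions and $R:\mathcal F\to[0,\infty)$ a deterministic penalty, possibly zero. We study

$$
\hat f\in\arg\min_{f\in\mathcal F}\ \widehat L(f)+R(f). \tag{2}
$$

**Assumption A (Complexity).** Each class $\{f_y-f_{y'}:f\in\mathcal F\}$ has pseudo-dimension at most $d$, where $1\le d\le n$. The number $\kappa$ satisfies $\kappa\ge\frac dn\log\frac{en}d$.

A ReLU network with $W$ weights, $M$ layers and $U$ units has $d=O(WM\log U)$ (Bartlett et al., 2019). We measure **memorization** by

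$$
\mathrm{Mem}_\tau(f)=(P+P_n)\big(|f-f_\star|-\tau\big)_+ .
$$

This counts only logit errors above $\tau$, such as spikes placed on individual examples. It vanishes if $|f-f_\star|\le\tau$ everywhere.

## 3 Over-confidence equals the generalization gap

**Theorem 1 (Main result).** Let Assumption A hold, with $f_\star\in\mathcal F$ and $R(f_\star)\le\kappa$. Suppose that $tf\in\mathcal F$ and $R(tf)=t^\alpha R(f)$ for all $f\in\mathcal F$ and $t>0$. Fix $\tau\in(0,1)$. With probability at least $1-C\tau^{2/3}-Ce^{-c\tau^{2/3}n\kappa}$, every minimizer (2) with $\mathrm{Mem}_\tau(\hat f)\le\tau\kappa$ satisfies

$$
\big|\,\mathrm{OC}(\hat f)-\mathrm{Gap}(\hat f)+\alpha R(\hat f)-\xi_n\,\big|\le C\tau^{1/6}\kappa .
$$

Here $\xi_n=(P_n-P)H(p_\star)$ does not depend on the model. It has mean zero and standard deviation at most $(\log K)/\sqrt n$.

**Why the sign is positive.** When $R=0$, minimality gives

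$$
\mathrm{Gap}(\hat f)=\underbrace{L(\hat f)-L(f_\star)}_{\ge0}+\underbrace{\widehat L(f_\star)-\widehat L(\hat f)}_{\ge0}+\mathrm{Gap}(f_\star), \tag{3}
$$

and $\mathrm{Gap}(f_\star)=O_P(n^{-1/2})$. Up to the error terms, a model is thus over-confident by at least its excess risk. As a check, weight the first-order formula of Bai et al. (2021) as in Section 2.1 and integrate by parts. The result is exactly $d/n$, the classical value of the gap.

**Regularization.** To leading order, the model is over-confident when $\alpha R(\hat f)$ is below the gap, and under-confident when it is above.

**A comparison theorem.** Theorem 1 is a special case of a more general statement. Call $S(p,y)$ a **monotone score** if

$$
\sum_y(p_y-q_y)\big(S(p,y)-S(q,y)\big)\ge0
$$

for all positive probability vectors $p,q$, and $S(p,y)=S_0(p,y)+a\log p_y$ with $|a|\le1$ and $|S_0(p,y)-S_0(q,y)|\le h(p,q)$. Write $S_f(x,y)=S(p_f(x),y)$.

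**Theorem 2 (Training favors every monotone score).** Let Assumption A hold. Fix $\tau\in(0,1)$, a finite nonempty set $\mathcal S$ of monotone scores, and a logit function $f_0$ with $\sup_x|f_0-f_\star|\le\tau$. With probability at least $1-C\tau^{2/3}-C|\mathcal S|e^{-c\tau^{2/3}n\kappa}$,

$$
(P_n-P)(S_f-S_{f_0})\ge-C\tau^{1/6}\kappa
$$

for all $S\in\mathcal S$ and all $f\in\mathcal F$ such that

1. $\widehat L(f)+R(f)\le\inf_{\mathcal F}(\widehat L+R)+\tau\kappa$;
2. $P\,h^2(p_f,p_{f_0})\le\kappa$;
3. $(P+P_n)(|f-f_0|-\tau)_+\le\tau\kappa$.

This allows approximate minimizers, arbitrary penalties, and misspecification of size $\tau$. If $S$ does not depend on $y$, then $-S$ is also monotone and the bound is two-sided. So statistics that do not involve the label generalize at a scale smaller than $\kappa$.

**Corollary 3 (Other calibration measures).** Consider a sequence of problems with $K$ fixed, satisfying Assumption A, $f_\star\in\mathcal F$, and $R(f_\star)\le\kappa\le1$. Suppose that $\tau\to0$, $\tau n\kappa^2\to\infty$, and $\mathrm{Mem}_\tau(\hat f)\le\tau\kappa$ with probability tending to one. Put $\varepsilon=\tau^{1/6}\kappa$. With probability tending to one:

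(a) Writing conf for the average top probability of $\hat f$ and acc for its accuracy,

$$
(\mathrm{conf}-\mathrm{acc})_{\rm test}-(\mathrm{conf}-\mathrm{acc})_{\rm train}=\mathrm{acc}_{\rm train}-\mathrm{acc}_{\rm test}+O(\varepsilon).
$$

(b) If $K=2$, then simultaneously for all 1-Lipschitz $\eta:[0,1]\to[-1,1]$,

$$
\big|\mathrm{Cal}_\eta(\hat f)-\widehat{\mathrm{Cal}}_\eta(\hat f)\big|\le\tfrac14\mathrm{Gap}(\hat f)+C\varepsilon .
$$

For all such $\eta$ that are nondecreasing, $\mathrm{Cal}_\eta(\hat f)\ge\widehat{\mathrm{Cal}}_\eta(\hat f)-C\varepsilon$.

Taking the supremum in (b) compares the smooth calibration errors on training and test data. Taking $\eta$ to be a ramp shows that, above every soft confidence threshold, the passage from training to test data can only add over-confidence, up to $C\varepsilon$.

### 3.1 Proof sketch of Theorem 1

Every classifier of finite loss satisfies

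$$
\mathrm{OC}(f)=\mathrm{Gap}(f)+\widehat{\mathrm{OC}}(f)+(P_n-P)H(p_f). \tag{4}
$$

Stationarity along the ray $t\hat f$ gives $\widehat{\mathrm{OC}}(\hat f)=-\alpha R(\hat f)$. The difficulty is the last term. Localized uniform convergence places it within order $\kappa$ of $\xi_n$, which is as large as the gap itself and leaves the sign undetermined. Theorem 2, applied to multiples of $\pm H$, gains the factor $\tau^{1/6}$. Section 6 explains the source of this gain, and Appendices B and C contain the proofs.

## 4 Deep networks are over-confident

Let $X\in\mathbb R^D$ be any log-concave vector with mean zero and identity covariance. Fix a depth $M$ and the layer widths, the first being $m$ and the last $K-1$. With $\phi$ the ReLU, consider

$$
f_\theta(x)=W_M\phi(W_{M-1}\cdots\phi(W_1x)),\qquad \prod_{l=1}^M\|W_l\|_{\rm op}\le\Lambda\max_{\|x\|=1}|f_\theta(x)|. \tag{5}
$$

The constraint rules out arbitrarily sharp spikes. It is scale invariant, so it places no limit on confidence.

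The labels come from a teacher $f_\star(x)=\psi(Ux)$. Here $U\in\mathbb R^{m\times D}$ has orthonormal rows, and $\psi\ne0$ is a fixed network on $\mathbb R^m$ with the same widths. We take $\Lambda$ to be any constant for which $\psi$ satisfies (5) strictly. The teacher may have duplicated or unused neurons.

**Theorem 4 (Deep ReLU networks).** Let $D/n\to0$, $D/\sqrt n\to\infty$, and $0\le\lambda=O(D/n)$. With probability tending to one, $\widehat L(f_\theta)+\frac\lambda2\|\theta\|^2$ has a minimizer over (5). Any minimizer $\hat f=f_{\hat\theta}$ satisfies

$$
\mathrm{OC}(\hat f)=\mathrm{Gap}(\hat f)-\frac\lambda M\|\hat\theta\|^2+o_P(D/n).
$$

If $\lambda=0$, then for a constant $c=c(\psi)>0$,

$$
\mathbb P\Big(\mathrm{OC}(\hat f)\ge c\frac Dn\Big)\to1,\qquad \mathrm{OC}(\hat f)=O_P\Big(\frac Dn\log\frac nD\Big),\qquad \frac{\mathrm{OC}(\hat f)}{\mathrm{Gap}(\hat f)}\xrightarrow{P}1 .
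$$

Because this holds along every such sequence, over-confidence also holds in the proportional limit, with probability arbitrarily close to one once $D/n$ is small enough. For $M=1$ and $\Lambda\ge\sqrt K$ the constraint is vacuous, and the theorem covers ordinary multi-class logistic regression.

On data of low intrinsic dimension, the architecture can be arbitrary and can grow with $n$.

**Theorem 5 (Any architecture).** Fix $K,k,c_0,\Lambda$. Let $\mathcal X$ be a metric space in which every ball of radius $r\le1$ has probability at least $c_0r^k$. Let $\mathcal F$ satisfy Assumption A, be closed under positive scaling, and contain $f_\star$. Suppose that $\sup|f_\star|\le\Lambda$ and $\mathrm{Lip}(f)\le\Lambda\sup|f|<\infty$ for all $f\in\mathcal F$. If $R=0$ and $n^{-1/2}\ll\kappa\ll1$, then any minimizer satisfies

$$
\mathrm{OC}(\hat f)=\mathrm{Gap}(\hat f)+O_P\big(\kappa^{1+1/(6k+12)}+n^{-1/2}\big).
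$$

**Training by gradient methods.** Gradient noise can replace both minimality and the hypothesis on memorization. Let $f_\theta$ be any differentiable model whose logits have gradients in $\theta$ of norm at most $B$. At steps $t=1,\dots,T$, an optimizer chooses $\theta_t$ and receives

$$
g_t=\nabla_\theta\widehat L(f_{\theta_t})+\sigma_t\zeta_t,\qquad \zeta_t\overset{\rm iid}\sim N(0,I),
$$

with deterministic $\sigma_t>0$. Its choices, and its output $\hat f$, may be any functions of the earlier $g_t$ and an independent seed. This includes momentum, Adam and weight decay. Put

$$
\iota_t=\frac{B^2}{n^2\sigma_t^2},\qquad \iota=\sum_t\iota_t,\qquad \bar e=\sum_t\frac{\iota_t}\iota\,\mathbb E P_n\|p_{f_{\theta_t}}-p_\star\|_1^2,\qquad \mathcal E=\mathbb EL(\hat f)-L(f_\star).
$$

**Theorem 6 (Noisy gradient methods).** For any data distribution with $\mathcal E<\infty$,

$$
\Big|\mathbb E\big[\mathrm{OC}(\hat f)-\widehat{\mathrm{OC}}(\hat f)-\mathrm{Gap}(\hat f)\big]\Big|\le C\Big(\sqrt{\mathcal E\,\iota(\bar e+\iota)}+\iota(\bar e+\iota)\Big).
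$$

The usual information argument gives this bound with $\iota$ in place of $\iota(\bar e+\iota)$. When $\iota,\bar e,\mathcal E=O(\kappa)$, the improvement is from $O(\kappa)$ to $O(\kappa^{3/2})$. For scale, $B^2\asymp d$ and $\sigma_t\asymp n^{-1/2}$ give $\iota_t\asymp d/n$. The term $\widehat{\mathrm{OC}}$ is observable, and it vanishes at every stationary point of $\widehat L$ if the last layer is linear. We do not claim that the gap is positive for every optimizer.

## 5 Memorization can reverse the sign

With $\kappa=\frac dn\log\frac{en}d$ and $\tau=\log^{-7}(en/d)$, the remainder in Theorem 1 is $o(d/n)$ as $d/n\to0$. The theorem then tolerates memorization up to $\frac dn\log^{-6}(en/d)$. This cannot be relaxed to $O(d/n)$.

**Proposition 7 (Under-confidence with a positive gap).** Let $K=2$, let $X$ be uniform on $[0,1]$, and let $p_\star\equiv0.9$. For $\sqrt n\ll k\ll n$, take $R=0$ and

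$$
\mathcal F=\{a(1+\mathbf 1_A):a>0,\ A\subset[0,1]\text{ has at most }k\text{ points}\}.
$$

This class is well specified, is closed under positive scaling, and has $d=O(k)$. Its minimizers satisfy $\mathrm{Mem}_0(\hat f)=O_P(k/n)$. Yet, with probability tending to one, $\mathrm{Gap}(\hat f)\ge ck/n$ and $\mathrm{OC}(\hat f)\le-ck/n$.

## 6 Overview of analysis

### 6.1 Perturbing the optimal value

A non-convex minimizer can jump when one example changes, so we follow the optimal value instead. Let $J$ be the negative training objective and $T(f)=(P_n-P)(S_f-S_{f_0})$. For a maximizer $\hat f$ of $J$ and any $u>0$,

$$
-u\,T(\hat f)\le\max_f(J-uT)-\max_fJ .
$$

It suffices to show that the right side is $O(u^2\kappa)$ for some small $u$.

### 6.2 Determining the sign of the first-order term

We replace the maximum by a soft maximum at inverse temperature $\beta$, at a cost $O(\kappa/\beta)$. Removing one example expresses its derivative in $u$ through two quantities.

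The first is a covariance between the score and the log-likelihood. Near the truth, averaging over the label turns it into the sum that defines monotonicity, so it has the right sign.

The second is $u\beta$ times a variance. A direct bound on this variance would lose the large factor $\beta$. Instead we apply the same expansion to the log-likelihood, which shows that $\beta$ times the variance is at most of the order of a generalization gap.

Third-order terms contribute $O(\beta^2\tau\kappa)$. We take $\beta=\tau^{-1/3}$ and $u=\tau^{1/6}$.

## 7 Conclusion

Cross-entropy training matches a model's entropy to its training loss. Absent memorization, the entropy carries over to new inputs more accurately than the loss does, and the model is over-confident by its generalization gap.

Our results concern models that are close to the true conditional law. They do not cover strong misspecification or noiseless gradient descent on a general landscape, and we do not expect the exponent $1/6$ to be sharp.

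## References

- Y. Bai, S. Mei, H. Wang, C. Xiong (2021). Don't just blame over-parametrization for over-confidence: Theoretical analysis of calibration in binary classification. *ICML*.
- P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*.
- J. Błasiok, P. Gopalan, L. Hu, P. Nakkiran (2023). When does optimizing a proper loss yield calibration? arXiv:2305.18764.
- M. Braverman, X. Chen, S. Kakade, K. Narasimhan, C. Zhang, Y. Zhang (2020). Calibration, entropy rates, and memory in language models. *ICML*.
- Y. Bu, S. Zou, V. Veeravalli (2020). Tightening mutual information-based bounds on generalization error. *IEEE JSAIT*.
- A. M. Carrell, N. Mallinar, J. Lucas, P. Nakkiran (2022). The calibration generalization gap. arXiv:2210.01964.
- J. Chen, A. Mazumdar (2026). Minimax optimal estimator and improved error rate for the MLE in logistic regression with Gaussian design. arXiv:2608.17260.
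- L. Clarté, B. Loureiro, F. Krzakala, L. Zdeborová (2023a). Theoretical characterization of uncertainty in high-dimensional linear classification. *Mach. Learn.: Sci. Technol.*
- L. Clarté, B. Loureiro, F. Krzakala, L. Zdeborová (2023b). On double-descent in uncertainty quantification in overparametrized models. *AISTATS*.
- J. Copas (1983). Regression, prediction and shrinkage. *JRSS B*.
- B. Efron (1986). How biased is the apparent error rate of a prediction rule? *JASA*.
- F. Futami, M. Fujisawa (2024). Information-theoretic generalization analysis for expected calibration error. arXiv:2405.15709.
- C. Guo, G. Pleiss, Y. Sun, K. Weinberger (2017). On calibration of modern neural networks. *ICML*.
- H. Harutyunyan, K. Reing, G. Ver Steeg, A. Galstyan (2020). Improving generalization by controlling label-noise information in neural network weights. *ICML*.
- D. Haussler (1992). Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Inform. Comput.*
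- J. van Houwelingen, S. le Cessie (1990). Predictive value of statistical models. *Stat. Med.*
- S. Kakade, D. Foster (2008). Deterministic calibration and Nash equilibrium. *JCSS*.
- B. Kulynych, Y.-Y. Yang, Y. Yu, J. Błasiok, P. Nakkiran (2022). What you see is what you get: Principled deep learning via distributional generalization. *NeurIPS*.
- Y. Li, P. Sur (2025). Optimal and provable calibration in high-dimensional binary classification. arXiv:2502.15131.
- L. Liu, M. Simchowitz, M. Hardt (2019). The implicit fairness criterion of unconstrained learning. *ICML*.
- L. Lovász, S. Vempala (2007). The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*.
- A. Montanari, B. Saeed (2022). Universality of empirical risk minimization. *COLT*.
- A. Pensia, V. Jog, P.-L. Loh (2018). Generalization error bounds for noisy, iterative algorithms. *ISIT*.
- P. Sur, E. Candès (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS*.
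- M. Talagrand (2011). *Mean Field Models for Spin Glasses*. Springer.
- W. Wong, X. Shen (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.*

## A Technical tools

### A.1 Elementary inequalities

For logits $v,v'$ with predictions $p,q$,

$$
\begin{gathered}
|\ell(v,y)-\ell(v',y)|\le2|v-v'|,\qquad h^2(p,q)\le\mathrm{KL}(p\|q)\le\tfrac12|v-v'|^2,\\
h^2(p,q)\le\|p-q\|_1\le2h(p,q),\qquad |H(p)-H(q)|\le2\sqrt K\,h(p,q).
\end{gathered}\tag{6}
$$

The upper bound on KL holds because the Hessian of log-sum-exp is a covariance matrix. The entropy bound holds because $u\mapsto-u^2\log u^2$ is 2-Lipschitz on $[0,1]$. By (6), monotone scores are 3-Lipschitz in the logits.

### A.2 Uniform deviations

We use two results from Haussler (1992). First, a $[0,1]$-valued class of pseudo-dimension $d$ has $L^1(Q)$ covering numbers $N(u)\le(C/u)^{Cd}$ for $u\in(0,1)$, uniformly over probability measures $Q$. Call any $[0,1]$-valued class with such a bound *small*. Second, for any $[0,1]$-valued class with uniform covering numbers $N$, and any $\nu>0$ and $a\in(0,1)$,

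$$
\mathbb P\big(\exists g:\ |P_ng-Pg|>a(\nu+P_ng+Pg)\big)\le4N(a\nu/8)\,e^{-a^2\nu n/16}.
$$

Take $a=1/3$ and $\nu=C\kappa$. For a small class, with probability at least $1-4e^{-n\kappa}$,

$$
P_ng\le2Pg+C\kappa\quad\text{and}\quad Pg\le2P_ng+C\kappa\qquad\text{for all }g. \tag{7}
$$

Pseudo-dimension does not increase under subtraction of a fixed function or composition with a monotone map. A $[0,1]$-valued, uniformly Hölder function of boundedly many small classes is again small.

### A.3 Accuracy of likelihood maximizers

The next lemma is a version of the classical likelihood-ratio argument (Wong and Shen, 1995).

**Lemma A.1.** Under Assumption A, with probability at least $1-5e^{-n\kappa}$, every $f\in\mathcal F$ with $\widehat L(f)\le\widehat L(f_\star)+\kappa$ has $P\,h^2(p_f,p_\star)\le C\kappa$.

*Proof.* Let $b_{yy'}=(1+e^{f_{y'}-f_y})^{-1}$. Then $p_f(y)=\big(1+\sum_{y'\ne y}(b_{yy'}^{-1}-1)\big)^{-1}$, whose partial derivatives $p_f(y)^2/b_{yy'}^2$ are at most one. Hence $\{h^2(p_f,p_\star)/2\}$ is small.

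Condition on the inputs. Group the functions according to which of the inequalities $b_{yy'}(X_i)>jd/n$ hold, for $i\le n$ and $1\le j\le n/d$. By Sauer's lemma there are at most $e^{Cn\kappa}$ groups. In a given group, let $\bar p_i$ be the coordinatewise supremum of $p_f(X_i)$. Then $\|\bar p_i-p_f(X_i)\|_1\le C\kappa$ for each member $f$. With $p_i=p_\star(X_i)$,

$$
\mathbb E\sqrt{\bar p_i(Y_i)/p_i(Y_i)}=1+\tfrac12\big(\|\bar p_i\|_1-1-h^2(\bar p_i,p_i)\big)\le\exp\big(C\kappa-\tfrac12h^2(\bar p_i,p_i)\big).
$$

By independence, Markov's inequality and a union bound, with probability at least $1-e^{-n\kappa}$ every group satisfies

$$
\frac1n\sum_i\log\frac{\bar p_i(Y_i)}{p_i(Y_i)}+\frac1n\sum_ih^2(\bar p_i,p_i)\le C\kappa .
$$

For the group containing $f$, the first average is at least $-\kappa$. The triangle inequality gives $P_nh^2(p_f,p_\star)\le C\kappa$, and (7) finishes the proof. ∎

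**Lemma A.2.** Let $\mu$ be a measure on a metric space that gives mass at least $c_0r^k$ to every ball of radius $r\le1$. Suppose that $\sup|f_\star|\le\Lambda$, and that $\mathrm{Lip}(g)\le\Lambda\sup|g|<\infty$ for $g\in\{f,f_\star\}$. Then $b=\sup|f-f_\star|$ satisfies

$$
\min(b,1)^{k+2}\le C(K,k,c_0,\Lambda)\int h^2(p_f,p_\star)\,d\mu .
$$

*Proof.* The difference $f-f_\star$ is $C(1+b)$-Lipschitz. So $|f-f_\star|\ge b/4$ on some ball of radius $c\min(b,1)$. The coordinates of $p_\star$ are bounded below, so the logits are Lipschitz functions of the probabilities on a fixed neighborhood of $p_\star$. Thus $h(p_f,p_\star)\ge c\min(|f-f_\star|,1)$. Integrate over the ball. ∎

## B Proof of Theorem 2

We may assume that $\tau$ is below a small constant, since the probability bound is otherwise vacuous. Put $p_0=p_{f_0}$, $\beta=\tau^{-1/3}$ and $u_0=\tau^{1/6}$.

### B.1 Clipping and discretization

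Define $f^\tau$ by clipping each coordinate of $f-f_0$ to $[-\tau,\tau]$ and adding $f_0$ back. Fix $S\in\mathcal S$ and put

$$
r_f=|f-f^\tau|=(|f-f_0|-\tau)_+,\qquad q_f=p_{f^\tau},\qquad w_f=\log\frac{q_f(y\mid x)}{p_0(y\mid x)},\qquad s_f=S_{f^\tau}-S_{f_0}.
$$

Then $|w_f|\le2\tau$, $|s_f|\le3\tau$, and $p_0/p_\star=1+O(\tau)$. For $f,g\in\mathcal F\cup\{f_0\}$, the mean value theorem gives

$$
\frac{q_f-q_g}{p_\star}=(1+O(\tau))(w_f-w_g),\qquad P\,h^2(q_f,q_g)\asymp P(w_f-w_g)^2 . \tag{8}
$$

By the form of $S$, it follows that

$$
P(s_f-s_g)^2\le C\,P(w_f-w_g)^2 . \tag{9}
$$

Let $\mathcal F_0=\{f\in\mathcal F:Ph^2(p_f,p_0)\le\kappa,\ Pr_f\le\tau\kappa\}$. This class is deterministic and contains every $f$ satisfying conditions 2 and 3, so we may assume it is nonempty. By (6), $h(q_f,p_0)\le h(p_f,p_0)+\min(\tau,r_f)$. Hence, for $f\in\mathcal F_0$,

$$
Pw_f^2+Ps_f^2\le C\kappa,\qquad |Pw_f|\le C\tau\sqrt\kappa . \tag{10}
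$$

The second bound uses (8) and $P[(q_f-p_0)/p_\star]=0$.

After rescaling to $[0,1]$, the coordinates of $f^\tau-f_0$ form small classes. We can therefore partition $\mathcal F_0$ into $N\le e^{Cn\kappa}$ deterministic cells, with $P|f^\tau-g^\tau|\le\tau\kappa$ within each cell. Apply (7) to $\{|f^\tau-g^\tau|/(2\tau)\}$. With probability at least $1-4e^{-n\kappa}$,

$$
(P+P_n)|f^\tau-g^\tau|\le C\tau\kappa\qquad\text{whenever }f,g\text{ share a cell.} \tag{11}
$$

In each cell, choose a representative whose penalty is within $\tau\kappa$ of the infimum over that cell. Let $\mathcal N$ be the set of representatives.

### B.2 The expected free energy

Bars denote centering under $P$. For $0\le u\le u_0$, define

$$
E_u(g)=P_nw_g-R(g)-uP_n\bar s_g,\qquad \Phi(u)=\frac1{n\beta}\log\sum_{g\in\mathcal N}e^{n\beta E_u(g)} .
$$

With $V_g=\bar w_g-u\bar s_g$, we have

$$
nE_u(g)=\sum_iV_g(Z_i)+n(Pw_g-R(g)),\qquad |V_g|\le10\tau,\qquad PV_g^2\le C\kappa .
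$$

Let $\langle\cdot\rangle$ average over $g\in\mathcal N$ with weights proportional to $e^{n\beta E_u(g)}$. Let $\langle\cdot\rangle_{-i}$ be the same average with the term $V_g(Z_i)$ omitted. Its weights are independent of $Z_i$. Since $\beta\tau\le1$, the two sets of normalized weights agree up to a constant factor.

**Lemma B.1.** $\mathbb E\Phi(u_0)-\mathbb E\Phi(0)\le C\tau^{1/3}\kappa$.

*Proof.* Fix $u$. For families of functions $a=(a_g)$ and $b=(b_g)$, define the positive semidefinite form

$$
[a,b]=\tfrac12\,\mathbb E\big\langle P(a_g-a_{g'})(b_g-b_{g'})\big\rangle_{-n},
$$

where $g,g'$ are independent draws from $\langle\cdot\rangle_{-n}$.

*Removing one example.* For $b\in\{\bar w,\bar s\}$ and $0\le t\le\beta$, let

$$
\varphi(t)=\frac{\langle b_g(Z_n)e^{tV_g(Z_n)}\rangle_{-n}}{\langle e^{tV_g(Z_n)}\rangle_{-n}} .
$$

Exchangeability gives $\mathbb E\varphi(\beta)=\mathbb E\langle P_nb_g\rangle$. Independence gives $\mathbb E\varphi(0)=0$ and $\mathbb E\varphi'(0)=[b,V]$. The second derivative is the joint third cumulant of $(b,V,V)$ under the tilted weights, so $|\varphi''(t)|\le C\tau\langle V_g(Z_n)^2\rangle_{-n}$. This bound has mean at most $C\tau\kappa$. As $\beta^2\tau=\tau^{1/3}$, Taylor's theorem yields

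$$
\mathbb E\langle P_nb_g\rangle=\beta[b,\bar w]-\beta u[b,\bar s]+O(\tau^{1/3}\kappa). \tag{12}
$$

*The covariance.* Monotonicity of $S$ gives

$$
P\Big[(s_g-s_{g'})\frac{q_g-q_{g'}}{p_\star}\Big]=P\sum_y\big(S(q_g,y)-S(q_{g'},y)\big)\big(q_g(y)-q_{g'}(y)\big)\ge0 .
$$

By (8), (10) and Cauchy–Schwarz, $[s,w]\ge-C\tau\kappa$. By (10), centering changes $[s,w]$ and $[w,w]$ by $O(\tau\kappa)$, and it can only decrease $[s,s]$. Together with (9), this gives

$$
[\bar s,\bar w]\ge-C\tau\kappa,\qquad [\bar s,\bar s]\le C[\bar w,\bar w]+C\tau\kappa . \tag{13}
$$

*The variance.* Bernstein's maximal inequality gives

$$
\mathbb E\max_{g\in\mathcal N}|P_n\bar w_g|\le C\sqrt{\frac{\kappa\log(2N)}n}+\frac{C\tau\log(2N)}n\le C\kappa . \tag{14}
$$

Apply (12) with $b=\bar w$, and use $2[\bar w,\bar s]\le[\bar w,\bar w]+[\bar s,\bar s]$ and (13). Since $u$ is small,

$$
C\kappa\ge\mathbb E\langle P_n\bar w_g\rangle\ge\tfrac12\beta[\bar w,\bar w]-C\tau^{1/3}\kappa .
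$$

Thus $\beta[\bar w,\bar w]\le C\kappa$, and (13) gives $\beta[\bar s,\bar s]\le C\kappa$.

Finally, apply (12) with $b=\bar s$:

$$
\frac d{du}\mathbb E\Phi(u)=-\mathbb E\langle P_n\bar s_g\rangle\le Cu\kappa+C\tau^{1/3}\kappa .
$$

Integrating over $[0,u_0]$ proves the lemma. ∎

### B.3 Concentration

Omitting $V_g(Z_i)$ from $\Phi(u)$ leaves a quantity independent of $Z_i$. The difference is

$$
D_i=\frac1{n\beta}\log\langle e^{\beta V_g(Z_i)}\rangle_{-i},\qquad |D_i|\le\frac Cn\langle|V_g(Z_i)|\rangle_{-i}.
$$

Hence $|D_i|\le C\tau/n$ and $\mathbb E[D_i^2\mid (Z_j)_{j\ne i}]\le C\kappa/n^2$. The $i$th increment of the Doob martingale of $\Phi(u)$ is $\mathbb E[D_i\mid Z_{\le i}]-\mathbb E[D_i\mid Z_{<i}]$. It is bounded by $C\tau/n$ and has conditional variance at most $C\kappa/n^2$. Bernstein's inequality for martingales gives

$$
\mathbb P\big(|\Phi(u)-\mathbb E\Phi(u)|>\tau^{1/3}\kappa\big)\le2e^{-c\tau^{2/3}n\kappa}.
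$$

By Lemma B.1, with probability at least $1-4|\mathcal S|e^{-c\tau^{2/3}n\kappa}$,

$$
\Phi(u_0)\le\Phi(0)+C\tau^{1/3}\kappa\qquad\text{for all }S\in\mathcal S. \tag{15}
$$

### B.4 Returning to the minimizer

Let $J(f)=\widehat L(f_0)-\widehat L(f)-R(f)$. Then $|J(f)-E_0(f)|\le2P_nr_f$. Consider the weights at $u=0$, which do not depend on $S$. Their entropy is at most $\log N$, so

$$
\sup_{\mathcal F}J\ge\langle J(g)\rangle\ge\Phi(0)-\frac{\log N}{n\beta}-2\langle P_nr_g\rangle .
$$

Comparability of the weights gives

$$
\mathbb E\langle P_nr_g\rangle=\mathbb E\langle r_g(X_n)\rangle\le C\,\mathbb E\langle Pr_g\rangle_{-n}\le C\tau\kappa .
$$

By Markov's inequality, with probability at least $1-C\tau^{2/3}$,

$$
\sup_{\mathcal F}J\ge\Phi(0)-C\tau^{1/3}\kappa . \tag{16}
$$

Suppose that (11), (15) and (16) hold. Let $f$ satisfy conditions 1–3, and let $g$ be its representative. Conditions 1 and 3, the choice of $g$, and (11) give

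$$
E_0(g)\ge J(f)-C\tau\kappa\ge\Phi(0)-C\tau^{1/3}\kappa .
$$

On the other hand, $E_{u_0}(g)\le\Phi(u_0)\le\Phi(0)+C\tau^{1/3}\kappa$. Subtracting yields $-u_0(P_n-P)s_g\le C\tau^{1/3}\kappa$.

Finally, $|S_f-S_{f_0}-s_g|\le3(r_f+|f^\tau-g^\tau|)$. The right side has $(P+P_n)$-integral at most $C\tau\kappa$. Hence $(P_n-P)(S_f-S_{f_0})\ge-C\tau^{1/6}\kappa$. ∎

The same final comparison, applied to $w$, shows that

$$
|\mathrm{Gap}(f)-\mathrm{Gap}(f_0)|\le\max_{g\in\mathcal N}|P_n\bar w_g|+C\tau\kappa . \tag{17}
$$

## C Proofs of main theorems

### C.1 Proof of Theorem 1

A minimizer satisfies $\widehat L(\hat f)\le\widehat L(f_\star)+\kappa$. Lemma A.1 gives $Ph^2(p_{\hat f},p_\star)\le C_0\kappa$ for some $C_0\ge1$. Apply Theorem 2 with $f_0=f_\star$, with $C_0\kappa$ in place of $\kappa$, and with the scores $\pm H(p)/(2\sqrt K)$. These are monotone because $\sum_y(p_y-q_y)=0$. We obtain

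$$
|(P_n-P)H(p_{\hat f})-\xi_n|\le C\tau^{1/6}\kappa .
$$

The function $t\mapsto\widehat L(t\hat f)+t^\alpha R(\hat f)$ is minimized at $t=1$, so $\widehat{\mathrm{OC}}(\hat f)=-\alpha R(\hat f)$. Substitute both facts into (4). ∎

### C.2 Proof of Corollary 3

Theorem 2 applies as in C.1. The hypotheses give $n^{-1/2}=o(\varepsilon)$ and $1/\varepsilon=o(\tau^{2/3}n\kappa)$.

For (a), use the scores $\pm\max_yp_y$. They show that the training and test confidences differ by $O(\varepsilon)$, which is the claim.

For (b), use

$$
\tfrac18\log p_y\pm\tfrac12\eta(p)(y-p),\qquad\text{and also }\ \tfrac12\eta(p)(y-p)\ \text{ for nondecreasing }\eta .
$$

For the score $a\log p_y+b\,\eta(p)(y-p)$, the sum defining monotonicity equals

$$
(p-q)\big[a(\operatorname{logit}p-\operatorname{logit}q)+b(\eta(p)-\eta(q))\big].
$$

Since $\operatorname{logit}'\ge4$, all the listed scores are monotone. Let $\eta$ range over sup-norm $\varepsilon$-nets of the 1-Lipschitz functions and of the nondecreasing ones. These nets have size at most $e^{C/\varepsilon}$, so the failure probability in Theorem 2 tends to zero. Passing from the nets to all $\eta$ costs $O(\varepsilon)$. By Dudley's entropy bound, the terms $(P_n-P)S_{f_\star}$ are uniformly $O_P(n^{-1/2})$. Both claims now follow from

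$$
(P_n-P)S_f=a\,\mathrm{Gap}(f)+b\big(\mathrm{Cal}_\eta(f)-\widehat{\mathrm{Cal}}_\eta(f)\big).\qquad∎
$$

### C.3 Proof of Theorem 5

By Lemmas A.1 and A.2, with probability tending to one, $\sup|\hat f-f_\star|\le\tau:=C\kappa^{1/(k+2)}$, where $C$ depends on $K,k,c_0,\Lambda$. Then $\mathrm{Mem}_\tau(\hat f)=0$. Also $\tau\to0$, and $\tau^{2/3}n\kappa\to\infty$ because $n\kappa^2\to\infty$. Apply Theorem 1. ∎

### C.4 Proof of Theorem 4

Here constants may depend on $\psi$, $\Lambda$ and the architecture. The number of units is fixed, so Assumption A holds with $d\asymp D$ and $\kappa\asymp\frac Dn\log\frac nD$.

We use the following facts (Lovász and Vempala, 2007, Section 5). Orthogonal projections of $X$ are isotropic and log-concave. In dimension $k$, such a density is at least $c(k)>0$ on the ball of radius $1/9$. In dimension one, the density is at most $1$ and $\mathbb P(|\xi|>t)\le e^{1-t}$.

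**Step 1: a uniform tail bound.** Let $t_0=1+\log(1/\kappa)$. We claim that, with probability tending to one,

$$
\sup_{\|u\|=1}(P+P_n)\big(|\langle u,X\rangle|-t_0\big)_+\le C\kappa . \tag{18}
$$

For fixed $u$, the tail estimate gives $P\exp\{\frac12(|\langle u,X\rangle|-t_0)_+\}\le1+\kappa$, which bounds the population term. Chernoff's inequality and a union bound control the empirical term on a $\kappa$-net of the sphere, of size $(3/\kappa)^D\le e^{Cn\kappa}$. By symmetrization and contraction, $\sup_uP_n|\langle u,X\rangle|\le2$ with probability at least $1-4\sqrt{D/n}$. This extends the bound from the net to the sphere.

**Step 2: no memorization.** Let $R(f)$ be the infimum of $\frac\lambda2\|\theta\|^2$ over feasible $\theta$ representing $f$. Scaling every layer by $t^{1/M}$ shows that $R(tf)=t^{2/M}R(f)$. Also $R(f_\star)=O(D/n)\le\kappa$ for large $n$.

Work on the events of Lemma A.1 and (18). Let $f$ have objective value at most that of $f_\star$. Let $V$ be the span of the rows of $W_1$ and $U$, so that $\dim V\le2m$. Both $f$ and $f_\star$ depend only on the projection $\Pi_Vx$, and both are positively homogeneous. By (5), Lemma A.2 applies on the ball of radius $1/9$ in $V$, with $k=2m$ and constants independent of $V$. Homogeneity then gives

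$$
|f(x)-f_\star(x)|\le C\kappa^{1/(2m+2)}\|\Pi_Vx\|\qquad\text{for all }x. \tag{19}
$$

In particular, $\prod_l\|W_l\|_{\rm op}\le C$. Balancing the Frobenius norms of the layers preserves $f$ and (5), and does not increase the penalty. So the minimum is attained on a compact set of parameters.

Take $\tau=\kappa^{1/(2m+3)}$, so that $\kappa^{1/(2m+2)}t_0=o(\tau)$. Bound $\|\Pi_Vx\|$ by $\sum_j|\langle u_j,x\rangle|$ for an orthonormal basis $(u_j)$ of $V$. Then (18) and (19) give, for large $n$,

$$
\mathrm{Mem}_\tau(\hat f)\le C\kappa^{1+1/(2m+2)}\le\tau\kappa .
$$

We have $\tau\to0$, $\tau^{2/3}n\kappa\to\infty$, and $\tau^{1/6}\kappa+n^{-1/2}=o(D/n)$. Theorem 1 with $\alpha=2/M$ proves the first claim. Moreover, (14) and (17) give $\mathrm{Gap}(\hat f)=O_P(\kappa)$.

**Step 3: the gap is at least $cD/n$.** Let $\lambda=0$. By (3), the remaining claims follow once we find, with probability tending to one, a feasible $f$ with $\widehat L(f_\star)-\widehat L(f)\ge cD/n$.

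The function $\psi$ is nonzero and is linear on each of finitely many polyhedral cones. Choose a unit vector $e\in\mathbb R^m$ such that $\partial_e\psi\ne0$ in the interior of one of them. Define

$$
f_\Delta(x)=\psi\big(Ux+e\langle\Delta,x\rangle\big).
$$

This changes only the first layer. Since $\psi$ satisfies (5) strictly, $f_\Delta$ is feasible whenever $\|\Delta\|$ is below a constant. For $z=(x,y)$, write

$$
\ell(\psi(Ux),y)-\ell(\psi(Ux+te),y)=a(z)\,t+b(z,t),\qquad a(z)=\langle\partial_e\psi(Ux),e_y-p_\star(x)\rangle .
$$

The coefficient $a$ is defined almost surely, is bounded, and has $\mathbb E[a\mid X]=0$. With $G=P_n[aX]$,

$$
\widehat L(f_\star)-\widehat L(f_\Delta)=\langle G,\Delta\rangle+P_nb(Z,\langle\Delta,X\rangle). \tag{20}
$$

*The linear term.* With probability bounded below, $Ux$ lies in the chosen cone and has norm at most $1/9$. There $\partial_e\psi$ is a fixed nonzero vector with last coordinate zero, and every label has probability bounded below. Hence $\mathbb P(|a|\ge c)\ge c$. Each coordinate $X^{(j)}$ has density at most one, so $\mathbb E[a^2(X^{(j)})^2]\ge c'$. Therefore $\mathbb E\|G\|^2\ge c'D/n$. Splitting $\|G\|^2$ into diagonal and off-diagonal terms gives

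$$
\operatorname{Var}\|G\|^2\le\frac{C\,\mathbb E\|X\|^4}{n^3}+\frac{C\,\mathbb E\langle X_1,X_2\rangle^2}{n^2}\le\frac{CD^2}{n^3}+\frac{CD}{n^2}.
$$

By Chebyshev's inequality, $\|G\|\ge c_1\sqrt{D/n}$ with probability tending to one.

*The remainder.* Let $\|\Delta\|=r=c_2\sqrt{D/n}$. By (6),

$$
Pb(Z,\langle\Delta,X\rangle)=-P\,\mathrm{KL}(p_\star\|p_{f_\Delta})\ge-Cr^2 .
$$

Put $\delta=rt_0\to0$, and let $\omega(z)\le C$ be the Lipschitz constant of $b(z,\cdot)$ on $[-\delta,\delta]$. We have $\omega\le C\delta$ unless $Ux$ is within distance $\delta$ of one of finitely many fixed hyperplanes. That event has probability $O(\delta)$. Thus $P\omega^4\to0$, and $P[\omega^2\|X\|^2]=o(D)$ by Cauchy–Schwarz.

Clip $\langle\Delta,X\rangle$ to $[-\delta,\delta]$. Symmetrization and contraction give

$$
\mathbb E\sup_{\|\Delta\|=r}\big|(P_n-P)\,b(Z,\mathrm{clip}\langle\Delta,X\rangle)\big|\le4r\sqrt{P[\omega^2\|X\|^2]/n}=o(D/n).
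$$

Since $b(z,\cdot)$ is globally $C$-Lipschitz, (18) shows that undoing the clipping costs at most $Cr\kappa=o(D/n)$.

Now take $\Delta=rG/\|G\|$ in (20). This gives

$$
\widehat L(f_\star)-\widehat L(f_\Delta)\ge\big(c_1c_2-Cc_2^2-o_P(1)\big)\frac Dn .
$$

Here $c_1$ and $C$ depend only on $\psi$. A small constant $c_2$ finishes the proof. ∎

### C.5 Proof of Theorem 6

Let $\mathcal T$ consist of the seed, $Z_1,\dots,Z_{n-1}$, and $g_1,\dots,g_T$. Write $Q_{x,y}$ for its law given $Z_n=(x,y)$, and $Q_x$ for its law given $X_n=x$. Write $Q_0$ for its law when the $n$th term is deleted from every gradient.

Subtract the contribution of the first $n-1$ examples from $g_t$ and divide by $\sigma_t$. Given the past, the result has law $N(0,I)$ under $Q_0$, and law $N(\mu_{t,y},I)$ under $Q_{x,y}$, where

$$
\mu_{t,y}=\frac{\nabla_\theta f_{\theta_t}(x)^\top(p_{f_{\theta_t}}(x)-e_y)}{n\sigma_t},\qquad \|\mu_{t,y}\|^2\le4\iota_t .
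$$

The chain rule gives $I(Y_n;\mathcal T\mid X_n)\le\mathbb E\,\mathrm{KL}(Q_{X_n,Y_n}\|Q_0)\le2\iota$. Let $\pi_t$ be the law of $Y_n$ given $X_n$ and the part of $\mathcal T$ preceding $g_t$. By Pinsker's inequality,

$$
\mathbb E\|\pi_t-p_\star(X_n)\|_1^2\le4\iota .
$$

Under $Q_x$, the next normalized gradient has the mixture law $\sum_y\pi_t(y)N(\mu_{t,y},I)$. Since $\mathrm{KL}\le\log(1+\chi^2)$, its divergence from $N(0,I)$ is at most

$$
\log\sum_{y,y'}\pi_t(y)\pi_t(y')e^{\langle\mu_{t,y},\mu_{t,y'}\rangle}\le\Big\|\sum_y\pi_t(y)\mu_{t,y}\Big\|^2+8\iota_t^2\le\iota_t\|p_{f_{\theta_t}}(x)-\pi_t\|_1^2+8\iota_t^2 .
$$

The first inequality is Hoeffding's lemma. Sum over $t$, and use the triangle inequality through $p_\star$ and exchangeability:

$$
\mathcal I:=I(X_n;\mathcal T)\le\mathbb E\,\mathrm{KL}(Q_{X_n}\|Q_0)\le2\iota\bar e+16\iota^2 .
$$

Let $\mu$ be the joint law of $(X_n,\mathcal T)$ and $\nu$ the product of its marginals. Put $\varphi=H(p_{\hat f}(X_n))-H(p_\star(X_n))$. Then $|\varphi|\le\log K$, and $\int\varphi^2d\nu\le4K\mathcal E$ by (6). Use the identity of densities $\mu-\nu=(\sqrt\mu-\sqrt\nu)^2+2\sqrt\nu(\sqrt\mu-\sqrt\nu)$, the bound $\int(\sqrt\mu-\sqrt\nu)^2\le\mathcal I$, and Cauchy–Schwarz:

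$$
\big|\mathbb E(P_n-P)H(p_{\hat f})\big|=\Big|\int\varphi\,d(\mu-\nu)\Big|\le\mathcal I\log K+4\sqrt{K\mathcal E\mathcal I}.
$$

The theorem follows from (4). ∎

### C.6 Proof of Proposition 7

On $N$ distinct inputs with fixed thresholds, $\mathcal F$ realizes at most $(N+1)\sum_{j\le k}\binom Nj$ patterns. Hence $d=O(k)$.

Let $\sigma$ be the logistic function and $n_1$ the number of labels equal to $1$. With probability tending to one, $n_1\ge k$. For every $a>0$, an optimal $A$ then consists of $k$ training inputs with label $1$. The resulting loss is strictly convex in $a$, and its first-order condition is

$$
\sigma(\hat a)=\frac{n_1}n-\frac kn\big(\sigma(-\hat a)-2\sigma(-2\hat a)\big).
$$

So $\hat a=\log9+O_P(k/n)$, which gives the bound on $\mathrm{Mem}_0$. The bracket tends to $\frac1{10}-\frac2{82}=\frac{31}{410}$. A test input lies outside $A$ almost surely, and therefore

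$$
\mathrm{OC}(\hat f)=\hat a\big(\sigma(\hat a)-0.9\big)=-\Big(\frac{31}{410}\log9+o_P(1)\Big)\frac kn,\qquad
\mathrm{Gap}(\hat f)=\Big(\log\frac{10}9-\log\frac{82}{81}+o_P(1)\Big)\frac kn .\qquad∎
$$
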